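\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Eocc}{\mathcal{E}_{\mathrm{occ}}}
\newcommand{\Eval}{\mathcal{E}_{\mathrm{val}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\law}{law}

\title{Bootstrapping the Occupancy Measure Is Exactly Optimal\\ in Large State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Reinforcement Learning (RL) with general utilities, the policy gradient is built from the occupancy measure and the Q-values of the current policy. Kumar, Wang, Levy and Mannor propose bootstrapping the occupancy measure. After $n$ products with the transition matrix, their iteration has normalized error $\gamma^{n+1}$, whatever the number $N$ of states.
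We prove that this is the best possible guarantee independent of $N$, including the constant, for both occupancy measures and Q-values. The lower bound holds against all randomized algorithms that make adaptive, exact products with the matrix and its transpose, even with several products per round. It needs no span condition and no limit on memory or precision.
We also locate where this optimality ends, up to a factor $\log\log N$. With two products per round and fixed $\gamma$, the minimax error after $n$ rounds is $(1-o(1))\gamma^{n+1}$ if $n=o(\log N/\log\log N)$, and $o(\gamma^{n+1})$ if $n/\log N\to\infty$.
\end{abstract}

\section{Introduction}

In RL with general utilities, an agent minimizes a possibly non-linear function of its occupancy measure \cite{zhang}. Kumar et al.\ \cite{kumar} showed that the policy gradient theorem \cite{sutton} keeps its form in this setting, with the derivative of the utility playing the role of the reward. This reward depends on the occupancy measure, so computing that measure becomes a central task, especially when the state space is large \cite{barakat}.

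For this task, \cite[Section 5]{kumar} proposes bootstrapping. Its Lemma 1 shows that each product with the transition matrix contracts the $\ell_1$ error by the discount factor $\gamma$, however many states there are. The same paper suggests that occupancy measures should be no harder to obtain than Q-values, and runs the two recursions side by side. We ask whether a cleverer use of such products can give a better guarantee.

Known lower bounds do not answer this. Those for value iteration \cite{goyal,lee} confine the algorithm to the span of the vectors it has already seen. This is a serious restriction: without it, a single product with the vector $(1,2,\dots,N)$ identifies every deterministic chain. Lower bounds against unrestricted randomized algorithms \cite{braverman,derezinski} use randomly rotated matrices, which are not transition matrices.

We construct a family of nearly deterministic chains on which no algorithm improves on bootstrapping by more than an arbitrarily small fraction (Theorem~\ref{thm:lower}). The bound passes to the policy gradient (Corollary~\ref{cor:pg}). For $n$ products the family has $e^{O(n\log n)}$ states. We then show that $e^{\Omega(n)}$ states are necessary for such a result once two products per round are allowed (Theorem~\ref{thm:upper}).

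\section{Background and Notations}

\textit{Notations} \quad We write $[W]=\{1,\dots,W\}$, $\one$ for the all-ones vector, $\langle\cdot,\cdot\rangle$ for the dot product of vectors or matrices, and $|\cdot|$ for the associated Euclidean norm. A vector may multiply a matrix on either side, as in $xP$ and $Px$. Entropy $H$ and relative entropy $\KL$ use natural logarithms.

A policy induces a Markov chain on the states, or on the state-action pairs. Let $P$ be its $N\times N$ row-stochastic matrix, $\nu$ the initial distribution, $R\in[-1,1]^N$ a reward vector and $\gamma\in(0,1)$. The normalized occupancy measure and values are
\begin{equation}
d=(1-\gamma)\sum_{t\ge0}\gamma^t\nu P^t,\qquad Q=(1-\gamma)\sum_{t\ge0}\gamma^tP^tR .
\end{equation}
In this normalization the iteration of \cite{kumar}, started at $d_0=(1-\gamma)\nu$, is
\begin{equation}\label{eq:boot}
d_{t+1}=(1-\gamma)\nu+\gamma d_tP,\qquad\text{and}\qquad \|d_n-d\|_1=\gamma^{n+1}.
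\end{equation}
Likewise, $n$ steps of value iteration from $(1-\gamma)R$ give $\|Q_n-Q\|_\infty\le\gamma^{n+1}$.

An \emph{$(n,k)$-algorithm} knows $N,\gamma,\nu,R$, but not $P$. It runs for $n$ rounds. In each round it chooses up to $k$ vectors $x\in\R^N$ and receives, for each of them, its choice of $xP$ or $Px$. The answers are exact. Its choices and its output are arbitrary Borel functions of a random seed and of the answers from earlier rounds. The minimax errors over these algorithms are
\begin{equation}
\Eocc(n,k,N)=\inf\sup_{P,\nu}\E\|\hat d-d\|_1,\qquad
\Eval(n,k,N)=\inf\sup_{P,\nu,R}\E\sum_{i}\nu(i)\,|\hat Q(i)-Q(i)| .
\end{equation}
Both are at most $\gamma^{n+1}$. A lower bound on $\Eval$ also applies to the error in $\|\cdot\|_\infty$.

\section{Lower Bound for Bootstrapping}

Our chain moves through $n+1$ random permutations, each perturbed by a small amount of noise. Most of the noise lies on a sparse expander graph. Fix $n,k\ge1$ and $\varepsilon\in(0,1/2]$, and put
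\begin{equation}
r=nk,\qquad p=\lceil 1000r^2/\varepsilon^2\rceil,\qquad W=2p^{30r},\qquad K=256p^6 .
\end{equation}
Note that $p\ge4000r^2$ and $\ln(W+1)\le p$.

Bipartite Ramanujan multigraphs exist for every size and every degree at least three \cite{mss}. That is, there is an average $G$ of $K$ permutation matrices of size $W$ with
\begin{equation}\label{eq:expander}
\|G-\one\one^\top/W\|_{\mathrm{op}}\le 2/\sqrt K=1/(8p^3).
\end{equation}
Let $s_{ij}=p^{-9}$ if $G_{ij}>0$, and $s_{ij}=p^{-9}/W$ otherwise. A \emph{block} is a pair $(\Pi,Z)$, where $\Pi$ is a uniformly random $W\times W$ permutation matrix and $Z$ is an independent matrix of independent standard Gaussians. The matrix of the block is
\begin{equation}\label{eq:block}
X_{ij}=(1-1/p)\,\Pi_{ij}+s_{ij}\,(p+Z_{ij}).
\end{equation}
The block is \emph{valid} if $|Z_{ij}|\le p$ for all $i,j$. Then $X\ge(1-1/p)\Pi$ entrywise, and the row sums of $X$ are at most $1-1/p+2p^{-8}(K+1)\le1$.

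A few products with $X$ do reveal information about $\Pi$. We need to show that they say almost nothing about how $\Pi$ acts on a new vector. For a law $\omega$ on permutation matrices, define the \emph{entropy loss}
\begin{equation}
\ell(\omega)=\sup_{A}\Big[H(A)-\min\big\{H(A\Pi\mid A),\,H(\Pi A\mid A)\big\}\Big],\qquad \Pi\sim\omega,
\end{equation}
where $A$ ranges over random vectors in $\{0,1\}^W$ independent of $\Pi$. Entropy is concave, so $\ell$ is convex in $\omega$. The next lemma is the main step, and it is proved in Appendix~\ref{app:block}.

\begin{lemma}\label{lem:block}
Suppose a deterministic adaptive procedure makes at most $r$ products $xX$ and at most $r$ products $Xx$ with the matrix of a block. Let $Y$ be the list of answers. Then
\[
\E\,\ell\big(\law(\Pi\mid Y)\big)\le 6\sqrt r\,W/p .
\]
\end{lemma}

\begin{theorem}[Optimality of bootstrapping]\label{thm:lower}
Let $n,k\ge1$, $\varepsilon\in(0,1/2]$ and $N\ge(nk/\varepsilon)^{400nk}$. For every $\gamma\in(0,1)$, both $\Eocc(n,k,N)$ and $\Eval(n,k,N)$ are at least $(1-\varepsilon)\gamma^{n+1}$. In particular,
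\[
\sup_N\Eocc(n,k,N)=\sup_N\Eval(n,k,N)=\gamma^{n+1}.
\]
\end{theorem}

\begin{proof}
\emph{The chain.} Take independent blocks $(\Pi_h,Z_h)$ with matrices $X_h$, for $1\le h\le n+1$. The states are layers $0,\dots,n+1$, each a copy of $[W]$, and a sink. Their number is at most $p^{31r}$, and $p\le(r/\varepsilon)^{12}$, so we can pad to $N$ states with unreachable absorbing ones. Layer $h-1$ moves to layer $h$ according to $X_h$, and the remaining mass of each row goes to the sink. The sink and the states of the last layer are absorbing.

Let $\Omega$ be the event that all blocks are valid. Then
\[
\Pr(\Omega^c)\le2(n+1)W^2e^{-p^2/2}\le1/p .
\]
On $\Omega$ the matrix $P$ is stochastic. Moreover, $X_1\cdots X_{n+1}$ is then substochastic and dominates $(1-1/p)^{n+1}\Pi_1\cdots\Pi_{n+1}$. Hence
\begin{equation}\label{eq:close}
\text{every row of }X_1\cdots X_{n+1}-\Pi_1\cdots\Pi_{n+1}\text{ has $\ell_1$ norm at most }2(n+1)/p .
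\end{equation}
The hard distribution is the law of $P$ given $\Omega$. It suffices to bound the expected error for each fixed seed, so we assume that the algorithm is deterministic. We first run it on the unconditioned blocks.

Write $x_h$ for the part of a vector $x$ on layer $h$, and $x_*$ for its value at the sink. Then $xP$ is determined by the vectors $x_{h-1}X_h$, and $Px$ by the vectors $X_h(x_h-x_*\one)$. We give these vectors to the algorithm. Each block thus receives at most $r$ products.

\emph{One layer per round.} Fix $A_0\in\{0,1\}^W$ with $W/2$ ones, and let $A_h=A_{h-1}\Pi_h$. Let $\cF_t$ be generated by the answers of rounds $1,\dots,t$ together with the entire blocks $1,\dots,t$. Let $\cG_t$ be generated by $\cF_{t-1}$ and the answers of blocks $h>t$ in round $t$. Then $\cF_t$ is generated by $\cG_t$ and block $t$.

Each revelation here is a function of a single block, and the function is chosen from what has already been revealed. Such a revelation preserves the conditional independence of the blocks and leaves the conditional laws of the other blocks unchanged. Therefore, given $\cG_t$, block $t$ is independent of $\Pi_{t+1}$ and has the same law as it has given $\cF_{t-1}$. Since $A_{t-1}$ is $\cF_{t-1}$-measurable,
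\begin{equation}\label{eq:step}
H(A_{t+1}\mid\cF_t)=H(A_t\Pi_{t+1}\mid A_t,\cG_t)\ge H(A_t\mid\cF_{t-1})-\E\,\ell\big(\law(\Pi_{t+1}\mid\cG_t)\big).
\end{equation}
By convexity of $\ell$, the last expectation can only increase if we condition on more. Condition on all blocks other than $t+1$, and on all answers of block $t+1$. With the other blocks fixed, the algorithm is a procedure as in Lemma~\ref{lem:block}. So this expectation is at most $6\sqrt r\,W/p$.

Initially $H(A_1)=\ln\binom{W}{W/2}\ge W\ln2-\ln(W+1)$. Applying \eqref{eq:step} for $t=1,\dots,n$ gives
\[
H(A_{n+1}\mid\cF_n)\ge W\ln2-7r^{3/2}W/p .
\]
Let $q_j=\Pr(A_{n+1}(j)=1\mid\cF_n)$. A bit with mean $q$ has entropy at most $\ln2-(2q-1)^2/2$. By subadditivity of entropy and the Cauchy--Schwarz inequality,
\[
\frac1W\sum_j\E|2q_j-1|\le\sqrt{14r^{3/2}/p}\le\varepsilon/2 .
\]
Every real guess for a bit with mean $q$ has expected absolute error at least $(1-|2q-1|)/2$. Thus, for every $\cF_n$-measurable $b\in[0,1]^W$, the variable $\frac2W\|b-A_{n+1}\|_1$ has mean at least $1-\varepsilon/2$. It takes values in $[0,2]$, so
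\begin{equation}\label{eq:guess}
\E\Big[\tfrac2W\|b-A_{n+1}\|_1\Bigm|\Omega\Big]\ge1-\varepsilon/2-2/p .
\end{equation}
Clipping to $[0,1]$ only reduces the error, so \eqref{eq:guess} also holds for $b\in\R^W$.

\emph{Occupancy measure.} Let $\nu=\frac2WA_0$ on layer $0$. On the last layer, $d=\gamma^{n+1}\frac2WA_0X_1\cdots X_{n+1}$. Write the output on that layer as $\gamma^{n+1}\frac2Wb$. By \eqref{eq:close} and \eqref{eq:guess},
\[
\E\big[\|\hat d-d\|_1\mid\Omega\big]\ge\gamma^{n+1}\Big(1-\frac\varepsilon2-\frac2p-\frac{2(n+1)}p\Big)\ge(1-\varepsilon)\gamma^{n+1}.
\]

\emph{Values.} Let $\nu$ be uniform on layer $0$. Let $R=2A_0-\one$ on the last layer and $R=0$ elsewhere. On layer $0$, $Q=\gamma^{n+1}X_1\cdots X_{n+1}(2A_0-\one)$. Repeat the entropy argument with the blocks in reverse order, using the term $H(\Pi A\mid A)$ in $\ell$. This gives \eqref{eq:guess} with $\Pi_1\cdots\Pi_{n+1}A_0$ in place of $A_{n+1}$. Writing the output on layer $0$ as $\gamma^{n+1}(2b-\one)$ and using \eqref{eq:close} gives the same bound.
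\end{proof}

Thus, without a bound on $N$, the worst-case error of \eqref{eq:boot} cannot be reduced by momentum, random probing, learned preconditioners, or information shared with a parallel Q-value recursion. In this model the comparison suggested in \cite{kumar} holds with equality: occupancy measures and Q-values have the same dimension-free minimax error.

\section{Lower Bound for Policy Gradient}

One might hope to compute the policy gradient without first computing the occupancy measure. For tabular policies this does not avoid the lower bound. Let $\mu^\theta$ be the normalized state-action occupancy measure of an MDP with actions $\{0,1\}$ and policy $\pi_\theta(1|s)=\theta_s$.

\begin{corollary}\label{cor:pg}
Let $f$ be the linear utility $\sum_s\mu(s,1)$ or the pure exploration utility $\sum_{s,a}\mu(s,a)\ln\mu(s,a)$. Take $n,k,\varepsilon,N$ as in Theorem~\ref{thm:lower}. Every $(n,k)$-algorithm that estimates $\nabla_\theta f(\mu^\theta)$ at $\theta=\frac{e}{1+e}\one$ has worst-case expected $\ell_1$ error at least $(1-\varepsilon)\gamma^{n+1}$ over such MDPs with $N$ states. This holds even if each product uses the state-action transition matrix of a policy of its choice.
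\end{corollary}

\begin{proof}
Let both actions have the transition matrix $P$. The state-action matrix of a policy $\pi$ has entries $P(s,s')\pi(a'|s')$, so a product with it reduces to one product with $P$. The state occupancy $d$ does not depend on $\theta$, and $\mu^\theta(s,a)=d(s)\pi_\theta(a|s)$. The derivatives of the two objectives in $\theta_s$ are $d(s)$ and $d(s)\ln\frac{\theta_s}{1-\theta_s}$. At the given $\theta$ both gradients equal $d$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Algorithm}

We now show that Theorem~\ref{thm:lower} needs exponentially many states. We spend one product per round on computing $\nu_t=\nu P^t$ exactly, and use a second one to get a few steps ahead. The tool is a sampler that draws an entry from every row of a stochastic matrix at once. It is a version of the exponential sketches of \cite{ako,jw}, and we give a proof in Appendix~\ref{app:sampler}.

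\begin{lemma}\label{lem:sampler}
Let $B$ be an unknown $N\times N$ stochastic matrix, $N\ge2$, and let $\delta\in(0,1/2)$. With $O(\delta^{-8}\ln(N/\delta))$ products $Bx$, one can compute a random map $\hat J:[N]\to[N]\cup\{\bot\}$, coupled with a random map $J:[N]\to[N]$, such that:
\begin{enumerate}
\item for each $i$, $J(i)$ has law $B(i,\cdot)$ and $\Pr(\hat J(i)\ne J(i))\le\delta$;
\item with probability at least $1-\delta$, $\hat J(i)\in\{J(i),\bot\}$ for all $i$ simultaneously.
\end{enumerate}
\end{lemma}

We apply the sampler to the time reversal of $P$ with respect to a weight $w$ that satisfies $wP\le(1+\delta)w$. The relative entropy of $\nu_t$ with respect to $w$ ranges over an interval of length about $\ln N$. At a typical time it therefore barely decreases. At such a time, one sampled predecessor per state suffices to predict $\nu_{t+1}$ from $\nu_t$.

\begin{algorithm}
\caption{Bootstrapping with look-ahead}\label{alg:ahead}
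\begin{algorithmic}[1]
\State Take parameters $L,\delta$ and set $T=\lceil2\delta^{-1}\ln(2N/\delta)\rceil$. The first product of round $t$ computes $\nu_t$. The steps below use the second product.
\State Compute $w=\sum_{t=0}^{T}(1+\delta)^{-t}\one P^t$ and $w'=wP$.
\State Define $B(j,i)=w(i)P(i,j)/w'(j)$, taking row $j$ to be the point mass at $j$ if $w'(j)=0$. Run $L$ independent samplers $\hat J_1,\dots,\hat J_L$ for $B$. Let $n_0$ be the number of rounds used so far.
\State Define linear maps by $(u\hat S_l)(j)=w'(j)\,u(\hat J_l(j))/w(\hat J_l(j))$, with value $0$ if $\hat J_l(j)=\bot$.
\State Draw $\tau$ uniformly from $\{n_0,\dots,n_0+T-1\}$. After round $\tau$, let $\hat\nu_{\tau+L}$ be a probability vector nearest in $\ell_1$ to $\nu_\tau\hat S_1\cdots\hat S_L$.
\State In each round $t=\tau+1,\dots,n$, compute $\hat\nu_{t+L}=\hat\nu_{t+L-1}P$.
\State Output $\hat d=(1-\gamma)\big(\sum_{t=0}^{n}\gamma^t\nu_t+\sum_{t=n+1}^{n+L}\gamma^t\hat\nu_t\big)$.
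\end{algorithmic}
\end{algorithm}

\begin{theorem}[Improvement after logarithmically many rounds]\label{thm:upper}
For all $\gamma,\varepsilon\in(0,1)$ there is a constant $C(\gamma,\varepsilon)$ such that, whenever $N\ge2$ and $n\ge C(\gamma,\varepsilon)\ln N$, both $\Eocc(n,2,N)$ and $\Eval(n,2,N)$ are at most $\varepsilon\gamma^{n+1}$.
\end{theorem}

\begin{proof}
Choose $L\ge1$ with $\gamma^L\le\varepsilon/2$, and $\delta$ with $8L\sqrt\delta=\varepsilon/2$.

\emph{Occupancy measure.} A product $Bx$ costs one left product with $P$. So $n_0+T+L\le C(\gamma,\varepsilon)\ln N$ for a suitable constant, and Algorithm~\ref{alg:ahead} is well defined. We have $w\ge\one$ and $\|w\|_1\le2N/\delta$. Since $(1+\delta)^T\ge N$,
\[
w'=(1+\delta)(w-\one)+(1+\delta)^{-T}\one P^{T+1}\le(1+\delta)w .
\]
Let $D_t=\sum_i\nu_t(i)\ln(\nu_t(i)/w(i))$, which lies in $[-\ln(2N/\delta),0]$. When $\nu_{t+1}(j)>0$, let $B_t(j,i)=\nu_t(i)P(i,j)/\nu_{t+1}(j)$. Then
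\[
\Delta_t:=\sum_j\nu_{t+1}(j)\KL\big(B_t(j,\cdot)\,\|\,B(j,\cdot)\big)
=D_t-\sum_j\nu_{t+1}(j)\ln\frac{\nu_{t+1}(j)}{w'(j)}\le D_t-D_{t+1}+\delta .
\]
Averaging over $\tau$ gives $\E\Delta_{\tau+l}\le2\delta$ for every fixed $l\ge0$.

Let $S_l$ be defined like $\hat S_l$, with $J_l$ in place of $\hat J_l$. For every fixed $u$ we have $\E\|uS_l\|_1=\|u\|_1$. If $\nu_{t+1}(j)=0$, then $(\nu_tS_l)(j)=0$ almost surely. Otherwise
\[
(\nu_tS_l)(j)=\nu_{t+1}(j)\,B_t(j,J_l(j))/B(j,J_l(j)).
\]
By the inequalities of Pinsker and Jensen,
\[
\E\|\nu_tS_l-\nu_{t+1}\|_1=\sum_j\nu_{t+1}(j)\,\|B_t(j,\cdot)-B(j,\cdot)\|_1\le\sqrt{2\Delta_t}.
\]
Let $S_l^\circ$ be $S_l$ with output coordinate $j$ set to zero whenever $\hat J_l(j)\ne J_l(j)$. This adds at most $\delta$ to the last bound, and $\E\|uS_l^\circ\|_1\le\|u\|_1$. The maps $S_l^\circ$ and the time $\tau$ are independent, so telescoping gives
\[
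\E\|\nu_\tau S_1^\circ\cdots S_L^\circ-\nu_{\tau+L}\|_1\le L(2\sqrt\delta+\delta)\le3L\sqrt\delta .
\]
With probability at least $1-L\delta$ we have $\hat S_l=S_l^\circ$ for all $l$. Passing to a nearest probability vector at most doubles the error, and leaves an error of at most $2$. Hence
\[
\E\|\hat\nu_{\tau+L}-\nu_{\tau+L}\|_1\le6L\sqrt\delta+2L\delta\le\varepsilon/2 .
\]
Multiplication by $P$ does not increase this error. Therefore $\E\|\hat d-d\|_1\le\gamma^{n+1}(\varepsilon/2+\gamma^L)\le\varepsilon\gamma^{n+1}$.

\emph{Values.} Use the first product to compute $P^tR$ for $t\le n$. Use the second to run $mL$ independent samplers for $P$, where $m=\lceil1/\delta\rceil$, enlarging $C(\gamma,\varepsilon)$ if needed. Compose them in groups of $L$, staying in place on $\bot$. From each state $i$ this gives $m$ independent paths of length $L$, and each agrees with a true path of the chain except with probability $L\delta$. For $1\le t\le L$, the average of $P^nR$ at their $t$-th states estimates $(P^{n+t}R)(i)$ with expected error at most $m^{-1/2}+2L\delta\le\varepsilon/2$. Summing the series up to $n+L$ again gives error at most $\gamma^{n+1}(\varepsilon/2+\gamma^L)$.
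\end{proof}

\begin{corollary}
Fix $\gamma\in(0,1)$ and $k\ge2$, and let $N\to\infty$ with $n=n(N)\ge1$. For $\mathcal E\in\{\Eocc,\Eval\}$,
\[
\frac{\mathcal E(n,k,N)}{\gamma^{n+1}}\longrightarrow
\begin{cases}
1&\text{if }n=o(\ln N/\ln\ln N),\\
0&\text{if }n/\ln N\to\infty.
\end{cases}
\]
\end{corollary}

\begin{proof}
For each fixed $\varepsilon$, the hypothesis of Theorem~\ref{thm:lower}, respectively Theorem~\ref{thm:upper}, eventually holds.
\end{proof}

\section{Discussion}

Goyal and Grand-Cl\'ement \cite{goyal} proved that the rate $\gamma^n$ of value iteration cannot be improved under a span condition. Lee and Ryu \cite{lee} determined the optimal Bellman error under such a condition, up to a constant. Park and Ryu \cite{park} obtained exact bounds for deterministic algorithms and general contractions in Hilbert space. In the matrix-vector model \cite{sun}, the closest result is that of Derezi\'nski, Epperly and Meyer \cite{derezinski}, which strengthens \cite{braverman}. They show that randomized two-sided algorithms need $\Omega(\kappa\log(1/\varepsilon))$ products to solve general linear systems with condition number $\kappa$, within a factor of about four of the upper bound. Their matrices have entries of both signs. To our knowledge, Theorem~\ref{thm:lower} is the first matching lower bound for evaluating a fixed policy that holds against all randomized algorithms with exact products.

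Several ingredients have earlier sources. The layer-by-layer argument follows round elimination for pointer chasing \cite{nw}, and hidden permutations are used in streaming lower bounds \cite{as}. Gaussian perturbation of the input is a standard way to limit adaptive linear measurements \cite{pw}. Lemma~\ref{lem:reweight} below is due to Cohen et al.\ \cite{cohen}, and inequality \eqref{eq:rip} is of the type used in matrix completion on expanders \cite{bj}. Saving passes by sampling transitions in advance goes back at least to \cite{dgp}, and entropy increments are a familiar tool for random walks \cite{bdky}. The new step is Lemma~\ref{lem:colour}: whatever vectors are queried, the noise hides a large group of rearrangements of the permutation.

Our results concern exact products, which is the setting of Lemma 1 in \cite{kumar}. They are not bounds on the number of sampled trajectories. Theorem~\ref{thm:upper} saves rounds by using two products in each, and it does not locate the threshold for $k=1$. For $k\ge2$, the window between $\ln N/\ln\ln N$ and $\ln N$ is not settled here.

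\appendix

\section{Noisy Permutations}\label{app:block}

Query vectors may have entries of very different sizes. The first lemma evens them out by shrinking a small fraction of the coordinates.

\begin{lemma}[Reweighting \cite{cohen}]\label{lem:reweight}
Let $F\subseteq\R^W$ be a subspace of dimension at most $r$. There are $\beta\in[0,1]^W$, with at most $W/p$ entries different from $1$, and vectors $\phi_1,\dots,\phi_W$ in a Euclidean space of dimension at most $r$, such that
\[
\frac1W\sum_j\phi_j\phi_j^\top=I,\qquad |\phi_j|\le p\quad\text{for all }j,
\]
and for every $y\in F$ there is a vector $u$ with $\beta_jy_j=\langle u,\phi_j\rangle$ for all $j$.
\end{lemma}

\begin{proof}
Let $f_j\in\R^r$ be the rows of a matrix whose columns span $F$, and let $M(w)=\sum_jw_jf_jf_j^\top$. For $\rho>0$, maximize $\sum_jw_j$ over $w\in[0,1]^W$ subject to
\[
w_jf_j^\top(M(w)+\rho I)^{-1}f_j\le rp/W\qquad\text{for all }j.
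\]
The feasible set is compact and contains $0$. Increasing $w_j$ can only help the other constraints, so at a maximizer constraint $j$ is tight whenever $w_j<1$. The left sides sum to at most $r$. Hence at most $W/p$ weights differ from $1$.

Let $\rho\to0$ along a sequence for which the maximizers converge. The limit $w$ still has at most $W/p$ entries different from $1$, and $w_jf_jf_j^\top\preceq(rp/W)M(w)$ for all $j$. Put $\beta_j=\sqrt{w_j}$ and $\phi_j=\sqrt W\,M(w)^{-1/2}\beta_jf_j$, working in the range of $M(w)$. Then $|\phi_j|^2\le rp\le p^2$, and the other two claims follow from the definition of $\phi_j$.
\end{proof}

For subspaces $E,F\subseteq\R^W$, let $\cT(E,F)$ be the span of the matrices $xy^\top$ with $x\in E$ or $y\in F$. The products $xX$ for $x\in E$ and $Xy$ for $y\in F$ reveal exactly the numbers $\langle T,X\rangle$ for $T\in\cT(E,F)$. Write $\|T\|_s^2=\sum_{i,j}s_{ij}^2T_{ij}^2$.

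A \emph{colouring} is defined as follows. At most $2W/p$ rows and at most $2W/p$ columns are declared exceptional. The remaining rows are divided into at most $p^{13r}$ groups, and so are the remaining columns. An entry $(i,j)$ is \emph{regular} if neither $i$ nor $j$ is exceptional, and its colour is then the pair of their groups. Every other entry has a colour of its own. Two permutation matrices are \emph{equivalent} if, in every row and in every column, their nonzero entries have the same colour.

\begin{lemma}\label{lem:colour}
For all subspaces $E,F$ of dimension at most $r$, there is a colouring such that any two equivalent permutation matrices $\Pi,\Pi'$ satisfy
\[
|\langle T,\Pi-\Pi'\rangle|\le\frac{\sqrt W}{p}\,\|T\|_s\qquad\text{for all }T\in\cT(E,F).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:reweight} to $F$ to get $(\beta_j,\phi_j)$, and to $E$ to get $(\alpha_i,\psi_i)$. For every $T\in\cT(E,F)$ there are vectors $u_i,v_j$ with
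\begin{equation}\label{eq:factor}
\alpha_i\beta_jT_{ij}=\langle u_i,\phi_j\rangle+\langle\psi_i,v_j\rangle\qquad\text{for all }i,j.
\end{equation}

\emph{Removing badly covered rows and columns.} For a set $\cJ$ of columns and a set $\cI$ of rows, define
\[
g(\cJ)=\Big\{i:\sum_{j\in\cJ}G_{ij}\phi_j\phi_j^\top\succeq\tfrac12I\Big\},\qquad
g'(\cI)=\Big\{j:\sum_{i\in\cI}G_{ij}\psi_i\psi_i^\top\succeq\tfrac12I\Big\}.
\]
Call a subset of $[W]$ large if it omits at most $W/(4p^2)$ elements. If $\cJ$ is large, then $\frac1W\sum_{j\in\cJ}\phi_j\phi_j^\top\succeq\frac34I$. By \eqref{eq:expander},
\[
\sum_i\Big|\sum_{j\in\cJ}\big(G_{ij}-\tfrac1W\big)\phi_j\phi_j^\top\Big|^2\le\frac1{64p^6}\sum_j|\phi_j|^4\le\frac W{64p^2}.
\]
Each row outside $g(\cJ)$ contributes at least $1/16$ to the left side, so $g(\cJ)$ is large. In the same way $g'$ maps large sets to large sets. Both maps are monotone. Iterating $(\cI,\cJ)\mapsto(g(\cJ),g'(\cI))$ from $([W],[W])$ gives a decreasing sequence, which ends at large sets with $\cI=g(\cJ)$ and $\cJ=g'(\cI)$. We fix these sets. They do not depend on $T$.

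\emph{Bounding the factors.} For any matrix $M$ of the appropriate size, \eqref{eq:factor} is unchanged if we replace $v_j$ by $v_j-M\phi_j$ and $u_i$ by $u_i+M^\top\psi_i$. Since $\sum_{j\in\cJ}\phi_j\phi_j^\top$ is invertible, we may thus assume that $\sum_{j\in\cJ}v_j\phi_j^\top=0$. Put $U^2=\sum_{i\in\cI}|u_i|^2$ and $V^2=\sum_{j\in\cJ}|v_j|^2$. By this normalization and \eqref{eq:expander},
\[
\Big|\sum_{\cI\times\cJ}G_{ij}\langle u_i,\phi_j\rangle\langle\psi_i,v_j\rangle\Big|
=\Big|\sum_{\cI\times\cJ}\big(G_{ij}-\tfrac1W\big)\langle\psi_iu_i^\top,v_j\phi_j^\top\rangle\Big|
\le\frac{(pU)(pV)}{8p^3}.
\]
We have $s_{ij}^2\ge p^{-18}G_{ij}$ and $\alpha_i\beta_j\le1$. Expanding the square of \eqref{eq:factor}, and using $\cI=g(\cJ)$ and $\cJ=g'(\cI)$, we obtain
\begin{equation}\label{eq:rip}
p^{18}\|T\|_s^2\ge\sum_{\cI\times\cJ}G_{ij}(\alpha_i\beta_jT_{ij})^2\ge\frac{U^2+V^2}2-\frac{UV}{4p}\ge\frac{U^2+V^2}4 .
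\end{equation}
In particular $U+V\le3p^9\|T\|_s$.

\emph{The colouring.} Declare row $i$ exceptional if $i\notin\cI$ or $\alpha_i\ne1$, and column $j$ exceptional if $j\notin\cJ$ or $\beta_j\ne1$. There are at most $2W/p$ of each. A ball of radius $p$ in dimension at most $r$ can be partitioned into at most $(1+4p^{12})^r\le p^{13r}$ sets of diameter at most $p^{-11}$. Group the remaining rows by the set containing $\psi_i$, and the remaining columns by the set containing $\phi_j$.

Let $\Pi,\Pi'$ be equivalent, with nonzero entries $(i,\sigma(i))$ and $(i,\sigma'(i))$. Their nonregular nonzero entries coincide. Their regular nonzero entries therefore occupy the same set $\cI_0\subseteq\cI$ of rows and the same set $\cJ_0\subseteq\cJ$ of columns. By \eqref{eq:factor},
\[
\langle T,\Pi-\Pi'\rangle=\sum_{i\in\cI_0}\langle u_i,\phi_{\sigma(i)}-\phi_{\sigma'(i)}\rangle+\sum_{j\in\cJ_0}\langle\psi_{\sigma^{-1}(j)}-\psi_{(\sigma')^{-1}(j)},v_j\rangle .
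\]
By equivalence, each difference on the right has norm at most $p^{-11}$. So the absolute value is at most $p^{-11}\sqrt W(U+V)\le3p^{-2}\sqrt W\|T\|_s$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $E$ and $F$ be the spans of the left and right query vectors. They are functions of $Y$. Among the finitely many colourings, choose the first that satisfies Lemma~\ref{lem:colour} for $(E,F)$. This is a Borel choice, since the condition is semialgebraic in the query vectors. Let $\cC$ be the equivalence class of $\Pi$. We show that $\Pi$ is nearly uniform on $\cC$ given $(Y,\cC)$, and that any such law has small entropy loss.

\emph{The posterior.} Dividing \eqref{eq:block} entrywise by $s_{ij}$ gives $\tilde X=m_\Pi+Z$, where $(m_\Pi)_{ij}=(1-1/p)\Pi_{ij}/s_{ij}+p$. The answers are at most $2rW$ linear functionals of $\tilde X$. Orthonormalize them in the order in which they are asked, discarding dependent ones. This gives orthonormal matrices $e_1,e_2,\dots$ and observations $y_t=\langle e_t,\tilde X\rangle$ that carry the same information as $Y$. Each $e_t$ is determined by $y_1,\dots,y_{t-1}$, and so is the decision to end the list.

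By induction on $t$, given $\Pi$ and $y_1,\dots,y_{t-1}$, the component of $Z$ orthogonal to $e_1,\dots,e_{t-1}$ is a standard Gaussian on that orthogonal complement. So $y_t$ is conditionally normal with mean $\langle e_t,m_\Pi\rangle$ and variance $1$. Let $\mathsf P$ be the orthogonal projection onto the span of all the $e_t$, which is $\{(s_{ij}T_{ij})_{ij}:T\in\cT(E,F)\}$. It follows that
\[
\E|\mathsf PZ|^2\le2rW,\qquad \Pr(\Pi=\Pi'\mid Y)\ \propto\ \exp\big(-\tfrac12|\mathsf P(\tilde X-m_{\Pi'})|^2\big).
\]
For $\Pi'\in\cC$, Lemma~\ref{lem:colour} gives $|\mathsf P(m_\Pi-m_{\Pi'})|\le\sqrt W/p$. Hence the posterior probability of the true $\Pi$ is at most $e^{\Lambda}$ times that of each $\Pi'\in\cC$, where
\[
\Lambda=\frac{\sqrt W}p\,|\mathsf PZ|+\frac W{2p^2}.
\]
Let $\omega=\law(\Pi\mid Y,\cC)$, and let $\omega_\cC$ be the uniform law on $\cC$. Summing over $\Pi'\in\cC$ gives $\omega(\Pi)\le e^{\Lambda}\omega_\cC(\Pi)$. Therefore
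\begin{equation}\label{eq:kl}
\E\KL(\omega\,\|\,\omega_\cC)=\E\ln\frac{\omega(\Pi)}{\omega_\cC(\Pi)}\le\E\Lambda\le\frac{2\sqrt r\,W}p .
\end{equation}

\emph{The entropy loss.} Fix $Y$ and $\cC$. Partition the rows into cells according to the colour of their nonzero entry in a member of $\cC$, and do the same for the columns. These partitions do not depend on the member. The class $\cC$ consists of all permutations that map each row cell onto the column cell of the same colour. There are at most $4W/p$ cells with nonregular colours, all of them singletons, and at most $p^{26r}$ other cells.

The permutations that preserve every row cell act on $\{0,1\}^W$. An orbit is determined by the number of ones in each cell. So the logarithm of the number of orbits is at most
\[
(4W/p)\ln2+p^{26r}\ln(W+1)\le4W/p .
\]
Let $O(a)$ be the size of the orbit of $a$. Every random vector $A\in\{0,1\}^W$ then satisfies
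\[
H(A)\le4W/p+\E\ln O(A).
\]
For fixed $a$, under $\omega_\cC$ the vector $a\Pi$ is uniform on a set of size $O(a)$. By the data processing inequality, under $\omega$ we have
\[
H(a\Pi)\ge\ln O(a)-\KL(\omega\,\|\,\omega_\cC).
\]
The same holds for $\Pi a$, using column cells. Averaging over an independent $A$ gives
\[
\ell(\omega)\le4W/p+\KL(\omega\,\|\,\omega_\cC).
\]
Finally, by convexity of $\ell$ and \eqref{eq:kl},
\[
\E\,\ell\big(\law(\Pi\mid Y)\big)\le\E\,\ell(\omega)\le\frac{4W}p+\frac{2\sqrt r\,W}p\le\frac{6\sqrt r\,W}p .\qedhere
\]
\end{proof}

\section{Sampling from Products}\label{app:sampler}

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
Put $\xi=\delta/5$ and $\kappa=\xi^4/21$. Draw independent exponential variables $E_1,\dots,E_N$ of rate $1$. For a row $i$, let $z_j=B(i,j)/E_j$ and $J(i)=\arg\max_jz_j$. The times $1/z_j$ are independent exponentials with rates $B(i,j)$, where rate zero means an infinite time. The rates sum to $1$, so $J(i)$ has law $B(i,\cdot)$.

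The first of these times is exponential with rate $1$. The wait until the second is conditionally exponential with rate at most $1$. So, except with probability $3\xi$, the first time lies in $[\xi,1/\xi]$ and the second comes at least $\xi$ later. In that case the largest $z_j$ exceeds all others by at least $\xi^3/2$. Also,
\[
\E\sum_{j:\,z_j\le1/\xi}z_j^2\le\sum_jB(i,j)\int_\xi^\infty t^{-2}\,\mathrm dt=\frac1\xi .
\]
By Markov's inequality, $|z|\le1/\xi$ outside a further event of probability $\xi$. Thus, except with probability $4\xi$, the largest $z_j$ leads by more than $10\kappa|z|$.

Draw independent standard Gaussian vectors $g_1,\dots,g_m\in\R^N$ and query the vectors $(g_t(j)/E_j)_{j}$. Row $i$ of the answers gives the numbers $\langle g_t,z\rangle$. Form
\[
\hat z_j=\frac1m\sum_tg_t(j)\langle g_t,z\rangle,\qquad \hat\rho=\Big(\frac1m\sum_t\langle g_t,z\rangle^2\Big)^{1/2}.
\]
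Take $m=O(\kappa^{-2}\ln(N/\xi))$. By chi-squared concentration and a union bound, with probability at least $1-\xi$ the map $x\mapsto m^{-1/2}(\langle g_t,x\rangle)_t$ preserves, within a factor $1\pm\kappa$, the squared norms of $z$ and of $z/|z|$ plus or minus each standard basis vector, for all rows at once. On this event, polarization gives $|\hat z_j-z_j|\le\kappa|z|$, and $|z|/2\le\hat\rho\le2|z|$.

Set $\hat J(i)=\arg\max_j\hat z_j$ if this coordinate leads by more than $4\kappa\hat\rho$, and $\hat J(i)=\bot$ otherwise. On the last event, every output other than $\bot$ equals $J(i)$, which proves the second claim. On the same event, a true lead of more than $10\kappa|z|$ forces $\hat J(i)=J(i)$. Hence $\Pr(\hat J(i)\ne J(i))\le5\xi=\delta$.
\end{proof}

\end{document}
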